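\documentclass{article}

\title{\textsc{A $d^{23/16}\sqrt{n}$ Lower Bound for Ridge Bandits with a Moving Direction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\maketitle

\begin{abstract}
We study bandit convex optimisation on the Euclidean ball when each loss is a ridge function
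$f_t(x) = g_t(\ip{x,\theta_t})$. If the direction $\theta_t$ is constant, the minimax regret over $n$ rounds in dimension $d$
is known to be $\tilde O(d\sqrt n)$. We prove that an oblivious adversary who may vary the direction can force regret
$\Omega(d^{23/16}\sqrt n/\log^4 d)$ for all $n \geq \operatorname{poly}(d)$.
The exponent exceeds $4/3$, the largest in the literature even for unrestricted convex losses,
and is within $1/16$ of the known upper bound.
\end{abstract}

\section{Introduction}
Let $\cK$ be the Euclidean unit ball in $\R^d$. Before play begins, an adversary fixes losses
$f_1,\ldots,f_n : \cK \to \R$, each of which:
\begin{enumerate}
\item[(a)] is convex;
\item[(b)] takes values in $[0,1]$;
\item[(c)] is $1$-Lipschitz; and
\item[(d)] has the form $f_t(x) = g_t(\ip{x,\theta_t})$ for some $g_t : \R \to \R$ and unit vector $\theta_t$.
\end{enumerate}
In round $t$ the learner uses its earlier observations and a private random seed to select $x_t \in \cK$.It is then shown $y_t = f_t(x_t)$. The quantity of interest is
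\[
\Reg_n = \inf_{\text{policy}} \, \sup_{f_1,\ldots,f_n} \, \max_{x \in \cK} \,
\E\left[\sum_{t=1}^n f_t(x_t) - f_t(x)\right]\,.
\]
\citet{Lat21} proved that the regret is $O(d\sqrt n \log n)$ under the extra restriction $\theta_1 = \cdots = \theta_n$
and asked whether this restriction can be dropped. We show that it cannot.

\begin{theorem}\label{thm:main}
There are universal constants $c, d_0 > 0$ such that for all $d \geq d_0$ and $n \geq d^{18}$,
\[
\Reg_n \geq \frac{c\, d^{23/16}\sqrt n}{(\log d)^4}\,.
\]
This holds even if every loss is a constant plus a hinge, meaning a function $x \mapsto \max(0, \ip{x,v} - \tau)$.
\end{theorem}

\citet{BJLR26} achieve regret $\tilde O(d^{3/2}\sqrt n)$ assuming only (a) and (b). So at polynomial horizons
$n \geq d^{18}$, assumption (d) saves at most a factor of $d^{1/16}$, up to logarithms.
We do not know whether it saves anything. The constants, the power of the logarithm and the condition on $n$ have not been optimised.

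Theorem~\ref{thm:main} also answers the question in the remark after Theorem~4 of \citet{Lat21}. That theorem bounds the regret by an
information ratio computed over individual ridge functions. If it held for moving directions, then Proposition~5 of the same
paper would give $\Reg_n = O(d\sqrt n \log n)$, which is false at $n = d^{18}$.

\paragraph{Related work}
For many years the best lower bound for convex bandits was the $\Omega(d\sqrt n)$ inherited from linear bandits \citep{DHK08}.
The closest work to ours is by \citet{RH26}, who raised this to $\Omega(d^{4/3}\sqrt n)$.
Their loss is fixed over time and is not a ridge function. It is a soft maximum of a quadratic and the distance to the graph of a hidden
linear map. We borrow the hidden map from them, along with the idea that small Fisher information keeps the learner away from its graph.

\citet{ND27} vary the norm in that construction, find no exponent above $4/3$, and ask whether other fixed losses can do better.
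They also cite recent upper bounds for a fixed loss on the ball, with exponents $17/12$ and about $1.408$.
We have not checked those bounds and do not use them. Both are below $23/16$, and in our construction the mean loss
does change over time.

A random ridge function affects a bandit learner mainly through its mean, which need not be a ridge function.
The role of such convex hulls in adversarial problems is explained by \citet{FRSS22}.
\citet{BLS25} obtain lower bounds for Thompson sampling and the information ratio by lowering a quadratic near a hidden point.
We need to hide a low point in a similar way using only averages of ridge functions.
For this we match moments along a hidden direction, a technique familiar from statistical query lower bounds \citep{DKS17}.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms and $(r)_+ = \max(0,r)$.
The letters $c$ and $C$ stand for positive universal constants that may change between appearances.
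Throughout, $k = \lfloor d/2 \rfloor$ is larger than a universal constant and $L = \log k$.
Actions are written $x = (a,b)$ with $a, b \in \R^k$, ignoring the last coordinate when $d$ is odd.
The total variation distance is $\TV$ and the squared Hellinger distance is $H^2(P,Q) = 1 - \int \sqrt{\mathrm dP \,\mathrm dQ}$,
so that $\TV \leq \sqrt{2H^2}$.

\section{Distributions with a light right tail}\label{sec:moments}

The following lemma gives a family of random variables that share their low-order moments with a single symmetric variable,
even though the member indexed by $\tau$ seldom exceeds $\tau$.

\begin{lemma}\label{lem:moments}
Let $p \geq 4$ be an integer and $M \geq 2$. There are random variables $(U_\tau)_{\tau > 0}$ in $[-M,M]$,
with laws depending measurably on $\tau$, such that:
\begin{enumerate}
\item[(i)] $U_1$ is symmetric and $\E[U_1^2] = 1$;
\item[(ii)] $\E[U_\tau^i] = \E[U_1^i]$ for all $\tau > 0$ and $i = 1,\ldots,p$; and
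\item[(iii)] $\int_0^p \E[(U_\tau - \tau)_+] \dd\tau \leq \left(\log(1+M) + p^{11}\right) M^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We match three moments with three atoms and then repair the others with a density of small mass.
Let $A = M^{3/4}$. For $\tau \geq 1$ let $\xi_\tau$ be uniform on $\{-1,1\}$. For $\tau \in (0,1)$ let
$B = (A+\tau)/(1+\tau A) \in [1,A]$ and let $\xi_\tau$ take the values $-B$, $\tau$ and $A$ with respective probabilities
\[
\frac{1+\tau A}{(B+\tau)(A+B)}\,, \qquad
\frac{AB-1}{(A-\tau)(B+\tau)}\,, \qquad
\frac{1-\tau B}{(A-\tau)(A+B)}\,.
\]
These are non-negative because $AB \geq 1$ and $1 - \tau B = (1-\tau^2)/(1+\tau A)$.
By Lagrange interpolation they are the weights giving total mass $1$, mean $0$ and second moment $1$.
Expanding $\E[(\xi_\tau + B)(\xi_\tau - \tau)(\xi_\tau - A)] = 0$ shows that
$\E[\xi_\tau^3] = A + \tau - B(1+\tau A) = 0$. Also $\E[\xi_\tau^4] \leq A^2$, since $|\xi_\tau| \leq A$.
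Only the atom at $A$ can exceed $\tau$, so
\begin{equation}
\int_0^p \E[(\xi_\tau - \tau)_+] \dd\tau \leq \int_0^1 \frac{\mathrm d\tau}{A(1+\tau A)}
\leq \frac{\log(1+M)}{M^{3/2}}\,. \label{eq:atoms}
\end{equation}

For a polynomial $g$ let $\ell_\tau(g) = \E[g(\xi_1/M)] - \E[g(\xi_\tau/M)]$, which vanishes when $g$ has degree at most three.
Let $P_0,\ldots,P_p$ be the Legendre polynomials. On $[-1,1]$ we have $|P_i| \leq 1$. Markov's inequality for polynomials,
$\max |g'| \leq (\deg g)^2 \max |g|$, then gives $|P_i^{(4)}| \leq p^8$. By Taylor's theorem at zero,
$|\ell_\tau(P_i)| \leq p^8 (1+A^2)/(24M^4)$. Hence the polynomial
\[
q_\tau = \sum_{i=0}^p (2i+1)\, \ell_\tau(P_i)\, P_i
\]
is bounded in absolute value on $[-1,1]$ by $\beta = p^{10} A^2/M^4$. By orthogonality,
$\frac12 \int_{-1}^1 g\, q_\tau = \ell_\tau(g)$ whenever $\deg g \leq p$.

Consider the non-negative measure
\[
\nu_\tau(\mathrm du) = \bbP(\xi_\tau \in \mathrm du)
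+ \frac{\beta + q_\tau(u/M)}{2M}\, \ind(|u| \leq M) \dd u
+ \beta\left(\frac{M^2}{3} - 1\right) \delta_0(\mathrm du)\,.
\]
By the choice of $q_\tau$, its moments of order $0,\ldots,p$ do not depend on $\tau$. Since $q_1 = 0$, the measure $\nu_1$ is symmetric,
and its mass and second moment both equal $1 + \beta M^2/3$. Let $U_\tau$ have law $\nu_\tau/(1+\beta M^2/3)$.
Then (i) and (ii) hold. The middle term of $\nu_\tau$ has mass $\beta$, so it contributes at most
$p\beta M = p^{11}M^{-3/2}$ to the integral in (iii). Adding \eqref{eq:atoms} completes the proof.
\end{proof}

The power of $M$ cannot be improved. Suppose that (i) and (ii) hold and that $I = \int_0^1 \E[(U_\tau-\tau)_+]\dd\tau \leq 1$.
Some $\tau \leq \sqrt I$ has $\E|U_\tau| = 2\E[(U_\tau)_+] \leq 4\sqrt I$, so by H\"older's inequality the common fourth moment is at least $1/(16I)$.
Some $\tau \leq 1$ has $\E[(U_\tau - 1)_+] \leq I$, so the same moment is at most
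$M\E|U_\tau|^3 = 2M\E[(U_\tau)_+^3] \leq 4M + 4M^3 I$. Therefore $I \geq cM^{-3/2}$.

\section{A hidden valley and an auxiliary game}\label{sec:game}

The lower bound has two ingredients. The first is an average of hinges that is almost exactly $\norm{z}^2$ in typical directions,
but has a deep valley along one hidden direction.

\begin{proposition}\label{prop:valley}
For each unit vector $w \in \R^k$ there is a function $\Phi_w(z) = \E[(\ip{z,v} - \tau)_+]$ on $\R^k$,
where the random pair $(v,\tau)$ satisfies $\norm{v} \leq L^2\sqrt k$ and $\tau \geq 0$, such that:
\begin{enumerate}
\item[(i)] $\Phi_w(rw) \leq L^{13} k^{-3/4}$ for all $r \in [0,1]$; and
\item[(ii)] $|\Phi_w(z) - \norm{z}^2| \leq k^{-20}$ whenever $\norm{z} \leq 2$ and $|\ip{z,w}| \leq L\norm{z}/(4\sqrt k)$.
\end{enumerate}
\end{proposition}

The second is a game in which every learner has large cumulative loss. Let
\begin{equation}
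m = \left\lfloor \frac{k^{7/8}}{L^8} \right\rfloor\,, \qquad
\sigma = \frac{1}{4\sqrt{m+1}}\,, \qquad
\lambda = \frac{mk}{\sqrt n}\,, \qquad
h = \frac{\lambda\sigma m^2}{k}\,. \label{eq:params}
\end{equation}
Divide the rounds into $m$ consecutive phases of lengths $n_j \leq 2n/m$.
Let $W$ be a $k \times k$ matrix with independent $\mathcal N(0,1/k)$ entries. Independently, let $u_1,\ldots,u_{m+1}$ be a uniformly random orthonormal
sequence in $\R^k$ and put $\mu_j = \sigma(u_1 + \cdots + u_j)$. For $t$ in phase $j$ define
\begin{equation}
G_t(a,b) = \lambda\norm{Wa - b} + \frac{\lambda}{\sigma}\ip{a - \mu_j, u_j}^2 + h\norm{a - \mu_j}^2\,. \label{eq:G}
\end{equation}
Let $\Delta(y) = (1-16y^2)_+$ and let $\rho$ be the probability density proportional to $\Delta^4$.
In the \emph{auxiliary game} the learner observes
\[
y_t = \tfrac12 + \eta_t + G_t(x_t)\,,
\]
where the $\eta_t$ are independent with density $\rho$. Policies are extended arbitrarily to observations outside $[0,1]$.

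The losses in the first $j$ phases involve only $W$ and $u_1,\ldots,u_j$. This gives the following property, which we use twice.
\begin{itemize}
\item[($\star$)] In the auxiliary game, let $t$ be in phase $j$. Conditionally on $W$, $u_1,\ldots,u_j$ and $x_t$, the vectors $u_{j+1},\ldots,u_{m+1}$ form a uniformly random
orthonormal sequence in $\{u_1,\ldots,u_j\}^\perp$, a space of dimension at least $k/2$.
\end{itemize}

\begin{proposition}\label{prop:game}
In the auxiliary game, every policy satisfies
\[
\E\left[\sum_{t=1}^n G_t(x_t)\right] \geq c\, n\lambda\sigma\,.
\]
\end{proposition}

Here is how the two propositions fit together. The middle term in \eqref{eq:G} asks the learner to take a step of length $\sigma$ in the new direction $u_j$.
The first term charges about $\lambda\sigma$ for that step unless the learner knows $Wu_j$.
The last term makes it too expensive to learn $W$ in advance by playing far from $\mu_j$.

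The fixed action $(\mu_{m+1}, W\mu_{m+1})$ makes the first two terms vanish in every round, but pays heavily for the last.
We therefore replace the squared norm in the last term by $\Phi_w$, with the valley running from $\mu_j$ to $\mu_{m+1}$.
By ($\star$) the learner is unlikely ever to notice, while the fixed action now pays only about $hk^{-3/4}$ per round.
This is less than $\lambda\sigma$ when $m$ is below about $k^{7/8}$, and the regret is then of order $n\lambda\sigma \approx k\sqrt{mn}$.
Section~\ref{sec:main} makes this argument precise.

\section{Proof of Proposition~\ref{prop:valley}}

We first define $\Phi_w$ and evaluate it along $w$, and then compare it with the squared norm.

\paragraph{Step 1: Construction}
Apply Lemma~\ref{lem:moments} with $p = \lceil 40L \rceil$ and $M = \sqrt k/L$.
Let $\Gamma$ be an independent standard Gaussian vector in $w^\perp$, let $V_\tau = U_\tau w + \Gamma$ and define
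\[
\Phi_w(z) = 4\int_0^p \E\left[(\ip{z,V_\tau} - \tau)_+\right] \dd\tau\,.
\]
Since $\E\norm{V_\tau}^2 = k$, the number $\Lambda = 4\int_0^p \E\norm{V_\tau}\dd\tau$ is at most $4p\sqrt k \leq L^2\sqrt k$.
Draw $(V,\tau)$ from the probability measure $(4/\Lambda)\norm{V}\, \bbP(V_\tau \in \mathrm dV)\dd\tau$ on $\R^k \times (0,p]$.
Then $\Phi_w$ is the mean of the hinge $z \mapsto \Lambda(\ip{z,V} - \tau)_+/\norm{V}$, which has the required form.
For $r \in [0,1]$, Lemma~\ref{lem:moments}(iii) gives
\[
\Phi_w(rw) \leq 4\int_0^p \E[(U_\tau - \tau)_+]\dd\tau \leq CL^{11}M^{-3/2} \leq L^{13}k^{-3/4}\,.
\]

\paragraph{Step 2: Comparison}
Let $z \neq 0$ be as in (ii), the case $z = 0$ being trivial. Put $r = \ip{z,w}$ and $s = \norm{z - rw}$.
Then $\norm{z}/2 \leq s \leq 2$ and $|r|M \leq s/2$.
Let $N$ be an independent standard Gaussian and $\psi(x) = \E[(N - x)_+]$, so that
\[
\E\left[(\ip{z,V_\tau} - \tau)_+\right] = \E[(rU_\tau + sN - \tau)_+] = s\,\E\left[\psi\left(\frac{\tau}{s} - \frac{rU_\tau}{s}\right)\right]\,.
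\]
The function $\psi''$ is the Gaussian density, so Fourier inversion gives $|\psi^{(p)}| \leq \E|N|^{p-2} \leq p!$.
Expand $\psi$ about $\tau/s$ to degree $p-1$. The remainder is at most $|rM/s|^p \leq 2^{-p}$.
By Lemma~\ref{lem:moments}(ii), the mean of the Taylor polynomial is unchanged when $U_\tau$ is replaced by $U_1$. Hence, with $X = rU_1 + sN$,
\[
\left|\Phi_w(z) - 4\int_0^p \E[(X - \tau)_+]\dd\tau\right| \leq 16p\,2^{-p}\,.
\]
By Lemma~\ref{lem:moments}(i), $X$ is symmetric with variance $\norm{z}^2$. Therefore
\[
4\int_0^p \E[(X-\tau)_+]\dd\tau = 2\E[(X)_+^2] - 2\E[(X-p)_+^2] = \norm{z}^2 - 2\E[(X-p)_+^2]\,.
\]
As $X \leq 1 + 2|N|$, the last term is at most $Ce^{-cp^2} \leq 2^{-p}$ in absolute value. The total error is at most $17p\,2^{-p} \leq k^{-20}$. \qed

\section{Proof of Proposition~\ref{prop:game}}

Let $R_j$ be the expected sum of $G_t(x_t)$ over phase $j$ and $R = \sum_j R_j$. We may assume that $R \leq n\lambda\sigma$.
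It suffices to prove that $R_j \geq c\,n_j\lambda\sigma$ for each $j$, and in doing so we may assume that $R_j \leq n_j\lambda\sigma$.
Fix such a phase $j$ and a round $t$ in it. We show in three steps that $\E[G_t(x_t)] \geq c\lambda\sigma$.

\paragraph{Step 1: Exploration in direction $u_j$}
Let $s$ be a round in phase $i < j$. Since $\ip{\mu_i,u_j} = 0$, property ($\star$) gives
\[
\E[\ip{a_s,u_j}^2] = \E[\ip{a_s - \mu_i,u_j}^2] \leq \frac{2}{k}\,\E\norm{a_s - \mu_i}^2 \leq \frac{2}{hk}\,\E[G_s(x_s)]\,.
\]
If instead $s$ is in phase $j$, then $\ip{\mu_j,u_j} = \sigma$ gives
\[
\ip{a_s,u_j}^2 \leq 2\sigma^2 + 2\ip{a_s - \mu_j,u_j}^2 \leq 2\sigma^2 + \frac{2\sigma}{\lambda}\,G_s(x_s)\,.
\]
Summing and substituting \eqref{eq:params},
\begin{align}
\lambda^2 \sum_{s<t} \E[\ip{a_s,u_j}^2]
&\leq \lambda^2\left(\frac{2R}{hk} + 2n_j\sigma^2 + \frac{2\sigma R_j}{\lambda}\right) \nonumber \\
&\leq n\lambda^2\left(\frac{2}{m^2} + \frac{8\sigma^2}{m}\right) \leq 3k^2\,. \label{eq:explore}
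\end{align}

\paragraph{Step 2: Information about $Wu_j$}
Let $v = Wu_j$ and $W' = W - vu_j^\top$. Condition on the learner's seed, on $u_1,\ldots,u_{m+1}$ and on $W'$.
Then $v$ is a centred Gaussian with covariance $1/k$ times the identity, and the actions $x_1,\ldots,x_t$ are functions of $y = (y_1,\ldots,y_{t-1})$.
The joint density of $(v,y)$ is
\[
\pi(v,y) \propto \exp(-k\norm{v}^2/2) \prod_{s<t} \rho\left(y_s - \tfrac12 - G_s(x_s)\right)\,.
\]
For fixed $y$, the value $G_s(x_s)$ depends on $v$ only through $\lambda\norm{\ip{a_s,u_j}v + W'a_s - b_s}$,
which is Lipschitz in $v$ with constant $\lambda|\ip{a_s,u_j}|$.
So $\pi(\cdot,y)$ is locally Lipschitz, and both it and its gradient have Gaussian decay.
Almost everywhere $\nabla_v \pi = \pi S$, where both sides are zero when $\pi = 0$ and otherwise
\[
S = -kv - \sum_{s<t} \frac{\rho'(\eta_s)}{\rho(\eta_s)}\, \nabla_v G_s(x_s)\,, \qquad \eta_s = y_s - \tfrac12 - G_s(x_s)\,.
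\]
The factor $\rho'(\eta_s)/\rho(\eta_s)$ has mean zero and variance $\int (\rho')^2/\rho \leq C$. It is independent of $v$ and the earlier noise.
The terms of $S$ are therefore orthogonal. Removing the conditioning and using \eqref{eq:explore},
\begin{equation}
\E\norm{S}^2 \leq k^2 + C\lambda^2\sum_{s<t}\E[\ip{a_s,u_j}^2] \leq Ck^2\,. \label{eq:fisher}
\end{equation}

\paragraph{Step 3: Integration by parts}
Let $\zeta = \ip{a_t,u_j}$ and $e = Wa_t - b_t = \zeta v + W'a_t - b_t$. For $\delta > 0$ define
\[
\cB = \{\zeta \geq \sigma/2,\ \norm{e} \leq \delta\} \qquad \text{and} \qquad
\Xi = \ind(\zeta \geq \sigma/2)\, \frac{e}{\sqrt{\norm{e}^2 + \delta^2}}\,.
\]
Under the conditioning of Step 2 and for fixed $y$, the number $\zeta$ is constant and $\Xi$ is a smooth vector field in $v$. It satisfies $\norm{\Xi} \leq 1$ and
\[
\dive_v \Xi \geq \ind(\zeta \geq \sigma/2)\,\frac{(k-1)\zeta}{\sqrt{\norm{e}^2 + \delta^2}} \geq \frac{k\sigma}{4\delta}\,\ind_{\cB}\,.
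\]
Integrate by parts in $v$, as in the proofs of the Hardy and van Trees inequalities, and then integrate over the remaining variables. By \eqref{eq:fisher},
\[
\frac{k\sigma}{4\delta}\,\bbP(\cB) \leq \E[\dive_v \Xi] = -\E[\ip{S,\Xi}] \leq \E\norm{S} \leq Ck\,.
\]
Taking $\delta$ to be a small universal multiple of $\sigma$ makes $\bbP(\cB) \leq 1/2$. Outside $\cB$,
\[
G_t(x_t) \geq \lambda\norm{e} + \frac{\lambda}{\sigma}(\zeta - \sigma)^2 \geq \lambda\min(\delta, \sigma/4)\,.
\]
Hence $\E[G_t(x_t)] \geq c\lambda\sigma$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We need two elementary lemmas. The first says that, once noise is added, a small random variable is detectable essentially only through its mean.

\begin{lemma}\label{lem:noise}
Let $0 < \epsilon \leq 1/4$ and $g \in [0,\epsilon]$. Let $\eta$ have density $\rho$ and let $Y \in [0,\epsilon]$ be independent of $\eta$.
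Then the squared Hellinger distance between the laws of $\eta + Y$ and $\eta + g$ is at most $C\left((\E[Y] - g)^2 + \epsilon^4\right)$.
\end{lemma}

\begin{proof}
After a shift by $g$, the two densities are $\rho$ and $\tilde\rho(y) = \E[\rho(y - D)]$ with $D = Y - g$. Both vanish outside $[-1/2,1/2]$.
Since $\Delta$ is Lipschitz and $|\rho'| + |\rho''| \leq C\Delta^2$, Taylor's theorem gives
\[
|\tilde\rho - \rho| \leq C\left(|\E[D]| + \epsilon^2\right)(\Delta + \epsilon)^2\,.
\]
Where $\Delta \geq \epsilon$ we have $(\sqrt{\tilde\rho} - \sqrt\rho)^2 \leq (\tilde\rho - \rho)^2/\rho \leq C(\E[D]^2 + \epsilon^4)$.
Where $\Delta < \epsilon$ both densities are at most $C\epsilon^4$. Integrating gives the claim.
\end{proof}

The second is a crude chain rule for the Hellinger distance. Sharper forms are known \citep{FKQR21}, but this one has a short proof.

\begin{lemma}\label{lem:chain}
Let $P$ and $Q$ be laws of $(Z,y_1,\ldots,y_n)$ with the same marginal for $Z$, each specified by kernels for $y_t$ given $(Z,y_1,\ldots,y_{t-1})$.
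Let $H_t^2$ be the squared Hellinger distance between the two kernels in round $t$, and $\gamma = \E_Q[\sum_t H_t^2]$. Then $\TV(P,Q) \leq 4\gamma^{1/3}$.
\end{lemma}

\begin{proof}
Fix $\delta \in (0,1)$. Let $P'$ use the kernel of $P$ in round $t$ if $\sum_{s \leq t} H_s^2 \leq \delta$ and the kernel of $Q$ otherwise.
Along every path, the squared Hellinger distances $\tilde H_t^2$ between the kernels of $P'$ and $Q$ sum to at most $\delta$.
Normalising the geometric mean of the two kernels in each round shows that $\int\sqrt{\mathrm dP'\,\mathrm dQ}$ is an average of
$\prod_t (1 - \tilde H_t^2) \geq 1 - \delta$. So $\TV(P',Q) \leq \sqrt{2\delta}$.

The measures $P$ and $P'$ coincide on the event $\{\sum_t H_t^2 \leq \delta\}$. By Markov's inequality under $Q$, the complement
has $P'$-probability at most $\gamma/\delta + \sqrt{2\delta}$. Hence $\TV(P,Q) \leq \gamma/\delta + 2\sqrt{2\delta}$.
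If $0 < \gamma < 1$, take $\delta = \gamma^{2/3}$. The other cases are immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a policy. We construct a random sequence of losses, independent of the learner's seed, for which the expected regret is large.

\paragraph{Step 1: The adversary}
Let $\cE = \{\norm{W} \leq 3\}$, which has probability at least $1 - e^{-k/2}$ \citep[Theorem II.13]{DS01}.
The adversary draws $W$ conditioned on $\cE$ and draws $u_1,\ldots,u_{m+1}$ as before.
Let $w_j$ be the unit vector in the direction of $\mu_{m+1} - \mu_j$. For $t$ in phase $j$ define
\[
F_t(a,b) = \lambda\norm{Wa - b} + \frac{\lambda}{\sigma}\ip{a - \mu_j,u_j}^2 + h\,\Phi_{w_j}(a - \mu_j)\,.
\]
Note that $\norm{a - \mu_j} \leq 2$ on $\cK$. Each of the three terms is the mean of a random hinge on $\cK$:
\begin{enumerate}
\item For the first, use $\lambda(\ip{\omega, Wa - b})_+/\E[(\omega_1)_+]$ with $\omega$ uniform on the unit sphere of $\R^k$. Here $\E[(\omega_1)_+] \geq c/\sqrt k$.
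\item For the second, use $(8\lambda/\sigma)(\pm\ip{a - \mu_j,u_j} - \tau)_+$ with a uniform sign and an independent $\tau$ uniform on $[0,2]$.
\item For the third, use $h$ times the hinge of Proposition~\ref{prop:valley}, evaluated at $a - \mu_j$.
\end{enumerate}
Since $1/\sigma \leq C\sqrt k$ and $h \leq \lambda k^{5/16}$, the values on $\cK$ and the Lipschitz constants of all these hinges are at most $C\lambda L^2 k^{13/16}$.

Independently in each round, choose one of the three terms uniformly, draw its hinge, and let $\varphi_t$ be three times the result.
Then $\varphi_t$ has conditional mean $F_t$. It is $\epsilon$-Lipschitz with values in $[0,\epsilon]$, where
\[
\epsilon = \lambda k \leq k^3/\sqrt n \leq 1/4\,.
\]
The adversary plays $f_t = \frac12 + \eta_t + \varphi_t$. As $|\eta_t| \leq 1/4$, conditions (a)--(d) hold.
We also record that $G_t \leq \lambda\norm{W} + \epsilon/2$ on $\cK$, so $0 \leq G_t \leq \epsilon$ on the event $\cE$.

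\paragraph{Step 2: Loss of the comparator}
Let $x_\star = (\mu_{m+1}, W\mu_{m+1})$. Since $\norm{\mu_{m+1}} = 1/4$ and $\norm{W} \leq 3$, this point lies in $\cK$.
The first two terms of $F_t(x_\star)$ are zero. By Proposition~\ref{prop:valley}(i) and \eqref{eq:params},
\begin{equation}
F_t(x_\star) \leq hL^{13}k^{-3/4} \leq \frac{\lambda\sigma}{L^3}\,. \label{eq:comparator}
\end{equation}

\paragraph{Step 3: Comparison with the auxiliary game}
Let $Z$ consist of the learner's seed, $W$ and $u_1,\ldots,u_{m+1}$. Let $P$ be the law of $(Z,y_1,\ldots,y_n)$ against the adversary of Step 1,
and let $Q$ be its law in the auxiliary game conditioned on $\cE$.

Let $t$ be in phase $j$. By ($\star$), under $Q$ and given $a_t$ and $u_1,\ldots,u_j$, the vector $w_j$ is uniform on the unit sphere of a subspace of dimension $l \geq k/2$.
For such a vector and any fixed $z$, the probability that $|\ip{z,w_j}| > \kappa\norm{z}$ is at most $2e^{-l\kappa^2/2}$ \citep[Lemma 2.2]{Bal97}.
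So Proposition~\ref{prop:valley}(ii) applies to $z = a_t - \mu_j$ except with $Q$-probability at most $2e^{-L^2/64} \leq k^{-40}$.
Since $h \leq \epsilon$ and both $F_t$ and $G_t$ take values in $[0,\epsilon]$,
\begin{equation}
\E_Q\left[(F_t(x_t) - G_t(x_t))^2\right] \leq 2\epsilon^2 k^{-40}\,. \label{eq:close}
\end{equation}
Apply Lemma~\ref{lem:noise} in each round with $Y = \varphi_t(x_t)$ and $g = G_t(x_t)$. Using $n \geq k^{18}$,
\[
\E_Q\left[\sum_{t=1}^n H_t^2\right] \leq Cn\epsilon^2k^{-40} + Cn\epsilon^4 \leq Ck^{-34} + \frac{Ck^{12}}{n} \leq Ck^{-6}\,.
\]
By Lemma~\ref{lem:chain}, $\TV(P,Q) \leq Ck^{-2}$.

\paragraph{Step 4: Loss of the learner}
In the auxiliary game, $\E\norm{W}^2 \leq k$ and Cauchy--Schwarz give $\E[\ind_{\cE^c}\, G_t(x_t)] \leq 2\epsilon e^{-k/4}$.
Combining Step 3 with Proposition~\ref{prop:game},
\begin{align*}
\E_P\left[\sum_{t=1}^n F_t(x_t)\right]
&\geq \E_Q\left[\sum_{t=1}^n F_t(x_t)\right] - \frac{Cn\epsilon}{k^2} \tag{since $0 \leq F_t \leq \epsilon$} \\
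&\geq \E_Q\left[\sum_{t=1}^n G_t(x_t)\right] - \frac{Cn\epsilon}{k^2} \tag{by \eqref{eq:close}} \\
&\geq c\,n\lambda\sigma - \frac{Cn\lambda}{k}\,. \tag{by Proposition~\ref{prop:game}}
\end{align*}

\paragraph{Summary}
Given $Z$, the hinge $\varphi_t$ is independent of $x_t$ and has mean $F_t$. By Step 4, \eqref{eq:comparator} and $\sigma \geq c/\sqrt k$,
\begin{align*}
\E\left[\sum_{t=1}^n f_t(x_t) - f_t(x_\star)\right]
= \E_P\left[\sum_{t=1}^n F_t(x_t) - F_t(x_\star)\right]
\geq n\lambda\sigma\left(c - \frac{C}{\sqrt k} - \frac{1}{L^3}\right)\,.
\end{align*}
For large $k$ the bracket is at least $c/2$, and
\[
n\lambda\sigma = \frac{mk\sqrt n}{4\sqrt{m+1}} \geq \frac{c\,d^{23/16}\sqrt n}{(\log d)^4}\,.
\]
The losses and $x_\star$ are independent of the learner's seed, so some deterministic realisation of them has at least this expected regret.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bakhtiari et~al.(2025)]{BLS25}
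A.~Bakhtiari, T.~Lattimore and Cs.~Szepesv\'ari.
Thompson sampling for bandit convex optimisation.
In \emph{Conference on Learning Theory}, pages 231--263, 2025.

\bibitem[Bakhtiari et~al.(2026)]{BJLR26}
A.~Bakhtiari, K.~Jamieson, T.~Lattimore and L.~Ratliff.
Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret.
arXiv:2611.33531, 2026.

\bibitem[Ball(1997)]{Bal97}
K.~Ball.
An elementary introduction to modern convex geometry.
In \emph{Flavors of Geometry}, pages 1--58. Cambridge University Press, 1997.

\bibitem[Dani et~al.(2008)]{DHK08}
V.~Dani, T.~P.~Hayes and S.~M.~Kakade.
Stochastic linear optimization under bandit feedback.
In \emph{Conference on Learning Theory}, pages 355--366, 2008.

\bibitem[Davidson and Szarek(2001)]{DS01}
K.~R.~Davidson and S.~J.~Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

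\bibitem[Diakonikolas et~al.(2017)]{DKS17}
I.~Diakonikolas, D.~M.~Kane and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
In \emph{Symposium on Foundations of Computer Science}, 2017.

\bibitem[Foster et~al.(2021)]{FKQR21}
D.~J.~Foster, S.~M.~Kakade, J.~Qian and A.~Rakhlin.
The statistical complexity of interactive decision making.
arXiv:2112.13487, 2021.

\bibitem[Foster et~al.(2022)]{FRSS22}
D.~J.~Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan.
On the complexity of adversarial decision making.
arXiv:2206.13063, 2022.

\bibitem[Lattimore(2021)]{Lat21}
T.~Lattimore.
Minimax regret for bandit convex optimisation of ridge functions.
arXiv:2106.00444, 2021.

\bibitem[Nguyen and Do(2027)]{ND27}
Nguyen Duc Hai and Do Ngoc Tuan.
On the hidden geometry and minimax regret in stochastic bandit convex optimization.
arXiv:2612.50388, 2027.

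\bibitem[Rajaraman and Han(2026)]{RH26}
N.~Rajaraman and Y.~Han.
The price of hidden curvature: Improved lower bounds for bandit convex optimization.
arXiv:2607.18652, 2026.

\end{thebibliography}

\end{document}
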